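# A Short Proof of the Conditional Common Entropy Bounds for Instrumental Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

An instrumental variable (IV) can narrow the range of a causal effect even when it is not perfectly valid. The main theorem of Jiang & Kocaoglu (2024) gives two programs that bound the effect in terms of the entropy of the confounder and the conditional common entropy of the direct edge from instrument to outcome. Its proof passes through several identities between interventional distributions and a case analysis over graphs. In this paper, we derive both programs from one observation: once the treatment is fixed, the outcome can be sampled from the confounder and a mediator alone. Each information constraint then follows in one line. The argument also avoids a step of the original proof that fails for confounded instruments.

## 1. Introduction

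When a treatment $X$ and an outcome $Y$ share a hidden cause $U$, observational data generally do not determine the causal effect. An instrument $Z$, such as the assignment in a trial with imperfect compliance, restricts the effect to an interval (Robins, 1989; Manski, 1990; Balke & Pearl, 1997). There are two ways for a candidate instrument to invalidate this interval. It may act on $Y$ directly, or it may depend on $U$.

Jiang & Kocaoglu (2024, Theorem 4.2) give bounds that allow both violations. They assume $H(U)\le\theta$, and they measure the direct edge by the least entropy $\phi$ of a variable $W$ through which it can be routed. Their proof has two stages. Appendix G introduces four interventional distributions for the model containing $W$, checks four compatibility identities, and verifies a Markov property, obtaining $I(Y_x;Z)\le\phi$. Appendix H combines this with $I(Y_x;X\mid Z)\le\theta$ and treats the possible graphs in turn. We know of no other proof.

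We instead treat $(U,W)$ as the input of a single channel whose output is the outcome under intervention. The contributions are as follows:

- We prove both parts of the theorem, for all finite alphabets and with the same constants, from one product distribution and three lines of standard information inequalities. No auxiliary theorem or separate treatment of the graphs is needed. The complete proof is in Appendix A.
- We close a gap in the confounded case. There the intermediate inequality $I(Y_x;Z)\le\phi$ can be false, and our proof does not use it.

## 2. Backgrounds

**Notations** The observed variables $X,Y,Z$ have finitely many states $x_j,y_i,z_k$, and states of $Z$ with probability zero are discarded. The latent variables $U,W$ are discrete. Logarithms are to base 2.

**Causal Model** The pair $(Z,U)$ has an arbitrary joint distribution. The treatment is generated from $(Z,U)$, and the outcome is generated from $(X,Z,U)$ by a mechanism $K$. Thus

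$$
\begin{aligned}
P(x,y,z,u)&=P(x,z,u)\,K(y\mid x,z,u),\\
P(y\mid do(x))&=\sum_{z,u}P(z,u)\,K(y\mid x,z,u).
\end{aligned}\tag{1}
$$

This includes all four graphs in Figure 4 of Jiang & Kocaoglu (2024). The edge $Z\to Y$ may be present or absent, and $Z$ may or may not depend on $U$.

**Assumption 2.1** (Weak confounding)**.** $H(U)\le\theta$.

The next assumption is used only for the second program.

**Assumption 2.2** (Exchangeability)**.** $Z\perp\!\!\!\perp U$.

This is the meaning of exchangeability in the introduction, Figure 4 and Appendix H of Jiang & Kocaoglu (2024). Their Assumption 2.3 writes it as $Z\perp\!\!\!\perp Y_{z,x}$. That condition alone is weaker, and Example B.2 shows that the second program can give false bounds under it.

**Information Inequalities** We use the following textbook facts, also within a stratum $Z=z$ (Cover & Thomas, 2006, Chapter 2).

- *Data processing:* if $A\perp\!\!\!\perp B\mid C$, then $I(A;B)\le I(C;B)$.
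- *Chain rule:* $I(A,C;B)=I(A;B)+I(C;B\mid A)$.
- *Entropy bound:* both $I(C;B)$ and $I(C;B\mid A)$ are at most $H(C)$.

## 3. Conditional Common Entropy

The strength of the edge $Z\to Y$ is measured by replacing it with a path $Z\to W\to Y$.

**Definition 3.1** (Graph-specific CCE; Jiang & Kocaoglu, 2024)**.** A *mediator* is a pair of conditional distributions $q(w\mid z)$ and $q(y\mid x,u,w)$ such that

$$
K(y\mid x,z,u)=\sum_w q(w\mid z)\,q(y\mid x,u,w) \tag{2}
$$

for all $x,y$ and all $(z,u)$ of positive probability. With $W$ distributed as $\sum_zP(z)q(w\mid z)$, set

$$
\phi=\mathrm{CCE}_{\mathcal G,(Z\to Y)}(Z;Y\mid X,U):=\inf_{\text{mediators}}H(W).
$$

The choice $W=Z$ is always available, so $\phi$ is finite. If the direct edge is absent, a constant $W$ gives $\phi=0$.

Equation (2) spells out Definition 3.5 of that paper. The distributions compatible with the modified graph have the form $P(x,z,u)q(w\mid z)q(y\mid x,u,w)$. Such a distribution has marginal $P$ exactly when (2) holds wherever $P(x,z,u)>0$. If a treatment has probability zero in some stratum $(z,u)$, then (2) is understood to hold for that treatment too. The original proof relies on the same convention when it substitutes (2) into the backdoor formula, and the theorem is false without it (Example B.3).

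## 4. Bounding the Causal Effect in the IV Graph

Fix a treatment $x_t$ and an outcome $y_o$. Consider arrays $b=(b_{ijk})$ that satisfy, for all indices,

$$
\begin{gathered}
P(z_k)\,b_{itk}=P(y_i,x_t,z_k),\qquad \sum_i b_{ijk}=P(x_j\mid z_k),\\
\sum_{i,j}b_{ijk}=1,\qquad 0\le b_{ijk}\le1 .
\end{gathered}\tag{3}
$$

Each such array defines a triple $(Y',X,Z)$ that equals $(y_i,x_j,z_k)$ with probability $b_{ijk}P(z_k)$. We write $I_b$ for mutual information under this distribution. The three logarithmic sums in the original statement are the left sides of (4) and (5) below, written in coordinates.

**Theorem 4.1** (Jiang & Kocaoglu, 2024, Theorem 4.2)**.** *Under Assumption 2.1, we have $LB\le P(y_o\mid do(x_t))\le UB$, where*

$$
LB/UB=\min/\max\ \sum_{j,k}b_{ojk}P(z_k)
$$

*over the arrays satisfying (3) and*

$$
I_b(Y';X,Z)\le\theta+\phi. \tag{4}
$$

*If Assumption 2.2 also holds, the conclusion remains true with (4) replaced by*

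$$
I_b(Y';X\mid Z=z_k)\le\theta\ \ \text{for every }k,\qquad I_b(Y';Z)\le\phi. \tag{5}
$$

The proof is in Appendix A. It samples $Y'$ from $(U,W)$ alone, so that $Y'$ carries no more information than this pair does. Charging each member of the pair its entropy gives (4). A member that is independent of the variable in question costs nothing. Since $W$ is independent of $X$ given $Z$, and $U$ is independent of $Z$ under exchangeability, this gives the two constraints in (5).

The pair $(Y',Z)$ constructed in the proof has the distribution of $(Y_{x_t},Z)$. Hence the inequality $I(Y_x;Z)\le\phi$ for an unconfounded instrument, which is the subject of the original Appendix G, comes out as a by-product.

For a confounded instrument, the original proof also invokes this inequality, as its Equation (6). It can fail there, because $Z$ shares information with the outcome through $U$ as well as through $W$ (Example B.1). Keeping the pair $(U,W)$ together accounts for both routes.

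## 5. Related Work

**Bounds under Weak Confounding** Geiger et al. (2014) bound causal effects using prior bounds on the strength of confounding. The closest precursor of our argument is due to Jiang et al. (2023). In a model without an instrument, they obtain $I(Y_x;X)\le H(U)$ by data processing and use it as a constraint. Our derivation of (4) applies their idea with $(U,W)$ in place of $U$ and $(X,Z)$ in place of $X$. Maringgele (2025) extends their method to counterfactual queries, and Jung & Kang (2026) obtain divergence bounds from the propensity score alone.

**Invalid Instruments** The theorem, the parameter $\phi$, and the strategy of exhibiting a feasible array are due to Jiang & Kocaoglu (2024). Our bound within each stratum of $Z$ is essentially theirs as well. What we add is the construction that makes their compatibility calculations unnecessary, together with the direct derivation of (4). Swanson et al. (2018) compare the different forms of exchangeability.

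**Information Bottlenecks in Causal Graphs** The principle that a separating variable limits mutual information underlies common information and common entropy (Wyner, 1975; Kumar et al., 2014; Kocaoglu et al., 2020). Finkelstein et al. (2021) develop it for graphs with hidden variables, and their minimal mediary entropy is an earlier relative of $\phi$. Keeping the natural value of $X$ while feeding a fixed value to its children is the node-splitting device of Evans (2012) and Richardson & Robins (2013). Distribution (7) below is an instance of it.

## 6. Discussion

All three constraints of Jiang & Kocaoglu (2024) express the same fact: the outcome under intervention is a noisy function of the confounder and the mediator. The proof also shows where each hypothesis enters. The mediator has to reproduce the outcome mechanism only at the treatment $x_t$, so $\phi$ may be replaced by the possibly smaller infimum for that one treatment. Exchangeability is needed only for $H(U\mid Z=z)=H(U)$ and $I(U;Z)=0$. As in the original theorem, the bounds are shown to be valid, and no claim is made that their endpoints are attained by a causal model.

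## A. Proof of Theorem 4.1

It suffices to exhibit a feasible array whose objective value is the causal effect. Take

$$
b_{ijk}=\sum_u P(x_j,u\mid z_k)\,K(y_i\mid x_t,z_k,u). \tag{6}
$$

The entries are nonnegative, and their sum over $i$ is $P(x_j\mid z_k)$. By (1), we have $P(z_k)b_{itk}=P(y_i,x_t,z_k)$ and $\sum_{j,k}b_{ojk}P(z_k)=P(y_o\mid do(x_t))$. So $b$ satisfies (3) and has the required value.

Fix any mediator, and give $(X,Z,U,W,Y')$ the distribution

$$
P(x,z,u)\;q(w\mid z)\;q(y\mid x_t,u,w). \tag{7}
$$

Summing over $w$ by (2), and then over $u$, shows that $(Y',X,Z)$ has distribution $b_{ijk}P(z_k)$. In (7), $Y'$ is drawn from $(U,W)$ alone. Data processing therefore lets us replace $Y'$ by $(U,W)$, also within each stratum $Z=z$. Applying the chain rule and the entropy bound afterwards, we get

$$
I_b(Y';X,Z)\le I(U,W;X,Z)\le H(U)+H(W)\le\theta+H(W).
$$

Now suppose $Z\perp\!\!\!\perp U$, so that $I(U;Z)=0$ and $H(U\mid Z=z)=H(U)$. Also $I(W;X\mid Z=z)=0$, because $W$ is drawn from $Z$ alone. The same steps give

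$$
\begin{aligned}
I_b(Y';X\mid Z=z)&\le I(U,W;X\mid Z=z)=I(U;X\mid W,Z=z)\le H(U\mid Z=z)\le\theta,\\
I_b(Y';Z)&\le I(U,W;Z)=I(W;Z\mid U)\le H(W).
\end{aligned}
$$

The array (6) does not depend on the mediator. Taking the infimum of $H(W)$ therefore yields (4) and, under Assumption 2.2, also (5). ∎

## B. Additional Examples

These examples support the remarks in Sections 2–4. The proof does not depend on them.

**Example B.1** (The inequality $I(Y_x;Z)\le\phi$ can fail)**.** Let $U$ and $V$ be independent fair bits, where $V$ is the private noise of $Z:=(U,V)$. Let $Y:=(U,Z_2)$, where $Z_2$ is the second coordinate of $Z$, and let $X$ have any mechanism. The mediator $W=Z_2$ shows that $\phi\le1$, but $I(Y_x;Z)=2$. Constraint (4) holds for the array (6) with equality, with $\theta=\phi=1$.

**Example B.2** (The condition $Z\perp\!\!\!\perp Y_{z,x}$ does not suffice for the second program)**.** Let $U$ take the values $*,0,1$ with probabilities $0.9,\,0.05,\,0.05$, and let $Z:=\mathbf 1\{U\ne *\}$. If $U=*$, let $X$ and $Y$ be independent fair bits. Otherwise set $X:=U$ and $Y:=U$.

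The variable $Y_{z,x}=Y$ is a fair bit in both strata, so $Z\perp\!\!\!\perp Y_{z,x}$ and $P(Y=1\mid do(X=1))=1/2$. We have $\phi=0$ and $H(U)<0.6$. Take $\theta=0.6$ and $x_t=y_o=1$.

Suppose $b$ satisfies (3) and (5). Then $Y'\perp\!\!\!\perp Z$, so the objective equals $\Pr(Y'=1\mid Z=1)$. In the stratum $Z=1$, the constraints (3) make $X$ a fair bit and force $Y'=1$ when $X=1$. The objective is therefore at least $1/2$. Equality would force $Y'=X$ in this stratum, giving $I_b(Y';X\mid Z=1)=1>\theta$.

The feasible set is compact. It is also nonempty: on the event $X=0$, let $Y'$ be a fair bit if $Z=1$ and let $Y'=1$ if $Z=0$. Each stratum then has $\Pr(Y'=1\mid Z=z)=3/4$ and $I_b(Y';X\mid Z=z)<0.32$. Hence $LB>1/2$, and the interval misses the true effect.

**Example B.3** (Equation (2) is needed for treatments of conditional probability zero)**.** Let $U$ be constant and $Z$ a fair bit, with $X:=Z$ and $Y:=Z$. Then $P(Y=1\mid do(X=1))=1/2$.

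If (2) were required only where $P(x,z,u)>0$, a constant $W$ with $q(y\mid x,u,w)=\mathbf 1\{y=x\}$ would qualify, and we could take $\theta=\phi=0$. For $x_t=y_o=1$, constraint (4) would then make $Y'$ independent of $(X,Z)$, while (3) forces $Y'=1$ when $X=Z=1$. This would give the false bounds $LB=UB=1$.
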